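# Optimal Error Floor of Decentralized Natural Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized natural actor-critic (NAC) algorithms converge to the optimal joint policy up to an error floor. In the analysis of Chen et al. (2022), this floor contains $C_*\sqrt\zeta$, where $\zeta$ is the actor approximation error and $C_*$ is a concentrability coefficient that can grow exponentially with the number $M$ of agents. In this work, we determine how small the floor can be. For softmax policies, $\zeta$ measures the mean-square distance of the joint Q-function from sums of local functions. When this error is bounded at every state and under every product distribution of actions, we prove that decentralized NAC with $|\mathcal A|$ actions per agent attains the floor $\sqrt{2\zeta}\,(M\ln|\mathcal A|+\frac12)$, using $\mathcal O(\epsilon^{-2})$ samples and $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ communication rounds. We then prove that this floor is optimal, including its leading constant: for fixed $|\mathcal A|$, every algorithm that uses $e^{o(M)}$ samples, even a centralized one, loses $(1-o(1))\sqrt{2\zeta}\,M\ln|\mathcal A|$ on some single-state problem. The worst Nash equilibrium loses more, namely $(1+o(1))\sqrt{2\zeta}\,M\ln M$. Under the original on-policy definition of $\zeta$, we obtain the same order $\sqrt\zeta M\ln|\mathcal A|$, up to a factor depending only on the discount factor and the initial distribution.

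## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), networked agents act in a common environment and try to maximize their average reward. Problems of this kind arise in robotics, traffic control and sensor networks. Each agent selects its own action, so the joint policy is a product of local policies. This keeps the number of parameters linear in the number $M$ of agents, although there are $|\mathcal A|^M$ joint actions.

Chen et al. [1] designed a decentralized NAC algorithm in which agents never disclose their actions or policies. Apart from critic errors, their Theorem 2 bounds its optimality gap by
$$\epsilon+C_*\sqrt{\zeta^{\rm actor}}. \tag{1}$$
Here $\zeta^{\rm actor}$ is the mean-square error of the best fit of the advantage function by the score functions. The coefficient $C_*^2$ bounds the second moment of the density ratio between the optimal and the current state-action distributions.

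For one agent, a rich policy class makes $\zeta^{\rm actor}$ vanish. This fails for several agents. The score functions of a product policy span only sums of local functions, so interactions between agents contribute to $\zeta^{\rm actor}$ however expressive the local policies are. Moreover, $C_*\ge|\mathcal A|^{M/2}$ when the optimal policy is deterministic, even if the ratio is evaluated only at the uniform initial policy. Hence (1) is informative only when the interactions are exponentially weak. This raises the following question.

- *Q1: Can decentralized NAC attain an error floor that grows only polynomially with the number of agents?*

Some floor is unavoidable, because a large reward can be hidden among exponentially many joint actions. However, a small approximation error limits how well it can be hidden. This leads to a second question.

- *Q2: What is the smallest floor attainable by any sample-efficient algorithm, and does decentralization increase it?*

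We answer both questions by proving upper and lower bounds with the same leading constant. Throughout, we write
$$\Gamma:=M\ln\min\{|\mathcal A|,8M\}.$$

**Table 1.** Error floors, and complexities of getting within $\epsilon$ of them. The errors $\zeta^{\rm actor}$ and $\zeta^{\rm int}$ are defined in Section 2 and coincide on single-state problems.

| Result | Error $\zeta$ | Error floor | Samples | Communication |
|---|---|---|---|---|
| Decentralized NAC [1] | $\zeta^{\rm actor}$ | $C_*\sqrt\zeta$ | $\mathcal O(\epsilon^{-3}\ln\epsilon^{-1})$ | $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ |
| Algorithm 1 (Theorem 1) | $\zeta^{\rm int}$ | $\sqrt{2\zeta}(\Gamma+\frac12)$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ |
| Lower bound (Theorem 2) | either | $(1-o(1))\sqrt{2\zeta}\,\Gamma$ | up to $\exp(M^{o(1)})$ | unlimited |
| Worst equilibrium (Theorem 3) | $\zeta^{\rm int}$ | $(1+o(1))\sqrt{2\zeta}M\ln M$ | – | – |
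| Algorithm 2 (Theorem 4) | $\zeta^{\rm actor}$ | $\mathcal O_{\gamma,\xi}(\sqrt\zeta M\ln\lvert\mathcal A\rvert)$ | polynomial | polynomial |

### 1.1 Our Contributions

Table 1 summarizes our results.

- *An exponentially smaller floor:* We prove that decentralized NAC attains the floor $\sqrt{2\zeta}(\Gamma+\frac12)$. In effect, the concentrability coefficient is replaced by its logarithm. The updates use no regularization and no knowledge of $\zeta$, and we make no assumption on the Fisher matrix.
- *A matching lower bound:* We construct rewards on which no sample-efficient algorithm improves the leading constant. Hence centralized control and unlimited communication do not lower the floor, to first order.
- *A separation from equilibrium analysis:* We determine the loss of the worst Nash equilibrium. For fixed $|\mathcal A|$, it exceeds the floor of NAC by a factor of about $\ln M/\ln|\mathcal A|$. Convergence to an equilibrium therefore cannot explain the optimal floor.

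Technically, the upper bound rests on a curvature inequality: over product distributions, the expected Q-value is $\sqrt{2\zeta}$-smooth relative to the entropy. The lower bound rests on a discrete entropy function that asymptotically attains this curvature, and whose approximation error we bound under all product distributions at once.

### 1.2 Related Work

**Global convergence of NAC.** Existing floors either multiply an on-policy error by a distribution mismatch coefficient [1, 2] or assume a small error under the unknown optimal policy [3]. Recently, Naskar et al. [4] showed that the latter assumption, together with uniform Fisher non-degeneracy, already places every policy within the floor. They replace it by a one-sided error condition under a comparator policy. We instead derive the error under the comparator from the quality of additive least-squares fits, and determine the exact amplification.

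**Natural policy gradient in cooperative games.** Independent natural policy gradient is known to converge to equilibria in potential games [5, 6, 7]. In particular, Cen et al. [6] obtain rates independent of $M$ for static identical-interest games with entropy regularization. Global guarantees are available for payoffs under which the dynamics decouple [8], through price-of-anarchy conditions [9], and for objectives with strong entropy regularization [10]. Zhang et al. [10] also exhibit suboptimal local optima of product policies. To our knowledge, the best achievable loss in terms of $\zeta$ was not known.

**Value decomposition and misspecification.** Additive models of the joint Q-function are studied in [11, 12]. For linear models with sup-norm misspecification, the error is amplified by roughly the square root of the dimension [13, 14]. See [15] for approximately additive set functions. Our mean-square condition is weaker than a sup-norm bound and leads to a different amplification.

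**Techniques.** Relative smoothness is due to [16, 17]. Our convergence proof follows the three-point analysis of policy mirror descent [18, 19] and the Kullback–Leibler (KL) potential argument of [3]. The lower bound uses the hidden-solution argument from submodular optimization [20] and a second-order form of the Efron–Stein inequality [21].

## 2 Review of Multi-Agent RL

We adopt the model of [1]. There are $M\ge2$ agents, a finite state space $\mathcal S$, and a finite local action set $\mathcal A$ with $|\mathcal A|\ge2$. At state $s$, agent $m$ draws $a^{(m)}\sim\pi^{(m)}(\cdot|s)$. The state moves to $s'\sim\mathcal P(\cdot|s,a)$, and agent $m$ receives $R^{(m)}(s,a,s')$. Each agent observes the state and its own actions and rewards. Messages are exchanged over a network with communication matrix $W$.

Let $\gamma\in(0,1)$ be the discount factor, $H:=(1-\gamma)^{-1}$, and $\xi$ the initial distribution. Let $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ be the value, Q- and advantage functions of the reward $\frac1M\sum_mR^{(m)}$. The objective is $J(\pi):=(1-\gamma)\mathbb E_{s\sim\xi}V_\pi(s)$. Its maximum $J^*$ is attained by a deterministic policy $\pi^*$, which is a product policy. With $\nu_\pi$ the normalized discounted visitation measure, the performance difference lemma [22] states that
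$$J(\pi')-J(\pi)=\mathbb E_{s\sim\nu_{\pi'},\,a\sim\pi'(\cdot|s)}A_\pi(s,a).\tag{2}$$

For a parameterized policy $\pi_\omega$ with score $\psi_\omega=\nabla_\omega\ln\pi_\omega$, the actor approximation error of [1] is
$$\zeta^{\rm actor}:=\sup_\omega\min_h\ \mathbb E_{s\sim\nu_{\pi_\omega},\,a\sim\pi_\omega}\big(\psi_\omega(a|s)^\top h-A_{\pi_\omega}(s,a)\big)^2.\tag{3}$$
Except in Proposition 5, we use softmax policies $\pi^{(m)}(b|s)\propto\exp\omega^{(m)}_{s,b}$, as in the experiments of [1]. For $f:\mathcal A^M\to\mathbb R$ and a product distribution $p$ on $\mathcal A^M$, define the residual of the best additive fit,
$$\operatorname{Res}(f;p):=\min_{f_1,\dots,f_M}\mathbb E_{a\sim p}\Big(f(a)-\sum_mf_m(a^{(m)})\Big)^2.$$
At each state separately, $\psi_\omega^\top h$ ranges over all centered additive functions. Hence
$$\zeta^{\rm actor}=\sup_\pi\mathbb E_{s\sim\nu_\pi}\operatorname{Res}\big(Q_\pi(s,\cdot);\pi(\cdot|s)\big).\tag{4}$$
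We also define the *interaction error*
$$\zeta^{\rm int}:=\sup_{\pi,s,p}\operatorname{Res}\big(Q_\pi(s,\cdot);p\big).$$
The suprema are over product policies and product distributions. By continuity, zero probabilities may be allowed. We have $\zeta^{\rm actor}\le\zeta^{\rm int}$. Equality holds when there is one state, since $Q_\pi$ is then the expected reward plus a constant.

## 3 Decentralized NAC with Local Critics

In this section, we specialize decentralized NAC to softmax policies.

**1. Local Natural Gradient.** Define the local Q-function
$$g^{(m)}_\pi(s,b):=\mathbb E_{a^{(-m)}\sim\pi^{(-m)}(\cdot|s)}Q_\pi(s,b,a^{(-m)}).$$
The best additive fit of $A_\pi$ is $\sum_m(g^{(m)}_\pi-V_\pi)$. Thus $h=g_\pi$ attains the minimum in (3) and is a natural policy gradient (see also [5]). Agent $m$ needs only its own block.

**2. Decentralized Critic.** As in [1], the sampling chain restarts from $\xi$ with probability $1-\gamma$ after each step. The restarts split it into independent episodes of mean length $H$. To evaluate $\pi$, we assign $N$ episodes to each agent. In an episode assigned to $m$, the first action of agent $m$ is uniform, and all other actions follow $\pi$.

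Rewards are shared by the noisy scheme of [1]. For every episode, each agent $m'$ computes $\sum_iR_i^{(m')}(1+e_i^{(m')})$, where the $e_i^{(m')}$ are independent centered Gaussians with variance at most $\bar\sigma^2$. The agents average these sums with $W$ for $T'$ rounds. Let $\overline G_j^{(m)}$ be the result held by agent $m$ for its $j$-th assigned episode, and let $(s_j,a_j)$ be the first state and action of that episode. Agent $m$ sets
$$\widehat g^{(m)}(s,b):=\frac{|\mathcal A|}{N\xi(s)}\sum_{j=1}^N\mathbb 1\{s_j=s,\ a_j^{(m)}=b\}\,\overline G_j^{(m)}.\tag{5}$$

> **Algorithm 1: Decentralized Natural Actor-Critic**
>
> **Initialize:** uniform local policies $\pi_0^{(m)}$.
>
> **For** $t=0,\dots,T-1$, all agents $m$ in parallel:
>
> ▶ **Critic update:** compute $\widehat g_t^{(m)}$ for $\pi_t$ by (5).
>
> ▶ **Actor update:** $\pi_{t+1}^{(m)}(b|s)\propto\pi_t^{(m)}(b|s)\exp\big(\alpha\widehat g_t^{(m)}(s,b)\big)$.
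>
> **Output:** $\pi_{\widetilde T}$, where $\mathbb P(\widetilde T=t)\propto q^t$ for $0\le t<T$.

## 4 Finite-Time Analysis of Decentralized NAC

We use the following assumptions. Further notation is collected in Appendix A.

**Assumption 1.** All local rewards lie in $[0,1]$.

**Assumption 2.** $W$ is doubly stochastic, with second largest singular value $\sigma_W<1$.

**Assumption 3.** The agents know $\xi$ and observe the restarts, and $\xi_{\min}:=\min_s\xi(s)>0$.

The first two assumptions are taken from [1]. The third ensures that every state is explored, and it does not affect the floor in the next theorem. We write $\Xi:=\sum_s\xi(s)^{-1}$ and $K:=M\ln|\mathcal A|$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\zeta\ge\zeta^{\rm int}$. Choose $\alpha=\frac{1-\gamma}2$. Choose $q=(1+\alpha\sqrt{2\zeta})^{-1}$ if $|\mathcal A|\le8M$, and $q=1$ otherwise. Then Algorithm 1 satisfies*
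$$J^*-\mathbb EJ(\pi_{\widetilde T})\le\sqrt{2\zeta}\Big(\Gamma+\frac12\Big)+\frac{H(2K+1)}T+\mathcal E,$$
*where*
$$\mathcal E:=\frac{2M|\mathcal A|^2\,\Xi\,(1+\bar\sigma^2)H^2}N+3M^{3/2}H\sigma_W^{T'}.$$
*The last iterate $\pi_T$ satisfies the same bound with $\zeta=\zeta^{\rm int}$ and with $(T+1)\mathcal E$ in place of $\mathcal E$.*

*In particular, $T,N=\mathcal O(\epsilon^{-1})$ and $T'=\mathcal O(\ln\epsilon^{-1})$ bring $\pi_{\widetilde T}$ within $\epsilon$ of the floor. The expected sample complexity is $TMNH=\mathcal O(\epsilon^{-2})$, and the communication complexity is $TT'=\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$. The hidden factors are polynomial in $M,|\mathcal A|,H,\Xi,\bar\sigma$ and $(1-\sigma_W)^{-1}$.*

Theorem 1 is informative as soon as $\zeta\ll\Gamma^{-2}$, whereas (1) requires $\zeta\ll|\mathcal A|^{-M}$. It also avoids the degeneracy identified in [4]. For example, adding an additive reward to a single-state problem leaves $\zeta^{\rm int}$ unchanged, so the initial gap can be far above the floor. The proof has two main ingredients.

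- *Curvature of the objective.* Move each agent's action distribution along a line segment. The second derivative of the joint density is orthogonal to all additive functions, so it detects only the residual of the additive fit. Lemma F.1 deduces that the linearization error is at most $\sqrt{2\zeta}$ times a KL divergence.
- *Geometric weighting.* The divergence from $\pi^*$ to $\pi_t$ may grow, because NAC can move toward a suboptimal equilibrium. We weight the iterations geometrically at the rate set by the curvature. This cancels the growth and leaves only the initial divergence $K$.

## 5 Lower Bounds on the Error Floor

We now allow an arbitrary randomized, centralized algorithm. It adaptively chooses at most $n\ge1$ joint actions, observes their rewards without noise, and outputs a distribution $\widehat\pi$ over joint actions, which may be correlated.

**Theorem 2.** *Let $\zeta>0$ satisfy $\sqrt{2\zeta}\,\Gamma\le1$, and define*
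$$\lambda:=\frac1{\sqrt{|\mathcal A|}}+\sqrt{\frac{2\ln(M(n+1))}M}.$$
*For every such algorithm, there is a single-state problem with a common deterministic reward in $[0,1]$ such that $\zeta^{\rm actor}=\zeta^{\rm int}\le\zeta$ and*
$$J^*-\mathbb EJ(\widehat\pi)\ge\sqrt{2\zeta}\,\big(M\ln\lambda^{-2}-2\ln M\big).$$
*As $M\to\infty$, the right-hand side is $(1-o(1))\sqrt{2\zeta}\,\Gamma$ in each of the following cases:*

1. *$|\mathcal A|$ is fixed and $\ln n=o(M)$;*
2. *$|\mathcal A|$ is arbitrary and $\ln n\le M^{o(1)}$.*

The condition on $\zeta$ only requires the floor to lie within the range of the rewards. With one state, a constant feature represents the value function exactly, so the critic approximation error of [1] is zero.

The hard reward depends on the number of agents that agree with a hidden joint action. It is zero up to the largest agreement that $n$ guesses are likely to reach. Beyond that point, it bends upward as fast as the constraint on $\zeta$ permits.

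The same construction determines the quality of equilibria. A product policy is a *Nash equilibrium* if no agent can increase $J$ by changing only its own policy.

**Theorem 3.** *If $\xi_{\min}>0$, then every Nash equilibrium $\pi$ satisfies*
$$J^*-J(\pi)\le\sqrt{2\zeta^{\rm int}}\,M\ln(8M).$$
*Conversely, suppose $\sqrt{2\zeta}M\ln M\le1$. Then some single-state problem with $|\mathcal A|=2$, rewards in $[0,1]$ and $\zeta^{\rm int}\le\zeta$ has a Nash equilibrium with $J^*-J(\pi)\ge\sqrt{2\zeta}\,M\ln(M/2)$.*

## 6 On-Policy Errors and General Policies

With several states, $\zeta^{\rm actor}$ can be smaller than $\zeta^{\rm int}$. It averages over states, and it controls the fit of $Q_\pi$ only under $\pi$ itself. The second restriction matters because changing the policy at a state also changes the Q-function there.

To handle this, we optimize one state at a time. Let $\pi[s\to p]$ denote $\pi$ with $\pi(\cdot|s)$ replaced by $p$. Agent 1 estimates $V_\pi(s)$ by $\sum_b\pi^{(1)}(b|s)\widehat g^{(1)}(s,b)$ and announces the acceptance decisions below.

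> **Algorithm 2: Statewise Restarted NAC**
>
> **Initialize:** the uniform policy $\pi$.
>
> **Repeat** the following sweep until it changes nothing, at most $\lfloor|\mathcal S|H/\eta\rfloor+1$ times. **For** each $s\in\mathcal S$:
>
> ▶ Let $p_0$ be uniform. For $0\le t<T_0$, compute $\widehat g_t$ for $\pi[s\to p_t]$ by (5), and set $p_{t+1}^{(m)}(b)\propto p_t^{(m)}(b)\exp\big(\beta\widehat g_t^{(m)}(s,b)\big)$.
>
> ▶ Estimate $V_\pi(s)$. If the estimate of $V_{\pi[s\to p_t]}(s)$ is larger by at least $3\eta$ for some $t<T_0$, replace $\pi$ by one such $\pi[s\to p_t]$.
>
> **Output:** $\pi$.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\epsilon\in(0,1)$. Choose $\eta=\epsilon/7$, $\beta=\eta/(2MH^4)$ and $T_0=\lfloor4MH^6K/\eta^2\rfloor+1$. There are $N$ and $T'$, polynomial in $\epsilon^{-1}$ and the parameters listed in Theorem 1, for which Algorithm 2 satisfies*
$$J^*-\mathbb EJ(\pi)\le\frac{\sqrt{2\zeta^{\rm actor}}\;M\ln|\mathcal A|}{(1-\gamma)^{5/2}\sqrt{\xi_{\min}}}+\epsilon.$$

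This theorem uses exactly the error (3) of [1]. By Theorem 2, its dependence on $\zeta^{\rm actor}$, $M$ and $|\mathcal A|$ is optimal when $|\mathcal A|$ is at most polynomial in $M$. We do not claim that its dependence on $\gamma$ and $\xi$ is optimal.

The curvature inequality also applies to general parameterizations. For simplicity, we state this for exact updates.

**Proposition 5.** *Consider positive, separately parameterized local policies whose joint score is $L_\psi$-Lipschitz in $\omega$. Let $\omega_{t+1}=\omega_t+\alpha h_t$, where $\alpha>0$, $h_t$ attains the minimum in (3) at $\omega_t$, and $\|h_t\|\le B$. Write $\pi_t:=\pi_{\omega_t}$. For any product policy $\pi_\circ$, define*
$$K_\circ:=\mathbb E_{s\sim\nu_{\pi_\circ}}\mathrm{KL}\big(\pi_\circ(\cdot|s)\|\pi_0(\cdot|s)\big),\qquad C_m^2:=\max_{t<T}\sum_{s,b}\frac{\big(\nu_{\pi_\circ}(s)\pi_\circ^{(m)}(b|s)\big)^2}{\nu_{\pi_t}(s)\pi_t^{(m)}(b|s)}.$$
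*Then*
$$\min_{t<T}\big[J(\pi_\circ)-J(\pi_t)\big]\le\sqrt{2\zeta^{\rm int}}\,K_\circ+\Big(\zeta^{\rm actor}\sum_mC_m^2\Big)^{1/2}+\frac{K_\circ}{\alpha T}+\frac{\alpha L_\psi B^2}2.$$

Each $C_m$ involves the action ratio of a single agent. For the comparator used in [1], the chain rule and Jensen's inequality give $K_\circ\le\ln C_*^2$. Thus the joint action ratio enters only through its logarithm.

## 7 Conclusion

We showed that the optimal error floor of cooperative policy optimization is $(1+o(1))\sqrt{2\zeta^{\rm int}}\,M\ln\min\{|\mathcal A|,M\}$. Decentralized NAC attains it while exchanging only noisy rewards, and no sample-efficient centralized algorithm does better. For the on-policy error of [1], the same order holds for polynomially many actions, up to a factor depending on $\gamma$ and $\xi$. The best such factor remains open, as does the exact floor with $e^{\Theta(M)}$ samples.

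## References

[1] Z. Chen, Y. Zhou, R. Chen, S. Zou. Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. ICML, 2022. arXiv:2109.03699.

[2] T. Xu, Z. Wang, Y. Liang. Improving sample complexity bounds for (natural) actor-critic algorithms. NeurIPS, 2020.

[3] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

[4] A. Naskar et al. Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.

[5] R. Fox, S. McAleer, W. Overman, I. Panageas. Independent natural policy gradient always converges in Markov potential games. arXiv:2110.10614.

[6] S. Cen, F. Chen, Y. Chi. Independent natural policy gradient methods for potential games: finite-time global convergence with entropy regularization. arXiv:2204.05466.

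[7] P. Alatur, A. Barakat, N. He. Independent policy mirror descent for Markov potential games: scaling to large number of players. arXiv:2408.08075.

[8] J. Müller, S. Çaycı, G. Montúfar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448.

[9] D. Chen, Q. Zhang, T. Doan. Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games. arXiv:2206.07642.

[10] Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072.

[11] P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296.

[12] J. Wang, Z. Ren, B. Han, J. Ye, C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. arXiv:2006.00587.

[13] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

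[14] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[15] F. Chierichetti, A. Das, A. Dasgupta, R. Kumar. Approximate modularity. FOCS, 2015.

[16] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Mathematics of Operations Research, 2017.

[17] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM Journal on Optimization, 2018.

[18] G. Lan. Policy mirror descent for reinforcement learning. Mathematical Programming, 2023.

[19] L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.

[20] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM Journal on Computing, 2011.

[21] B. Efron, C. Stein. The jackknife estimate of variance. Annals of Statistics, 1981.

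[22] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

# Appendix

## A Notations

**Product distributions.** For $p=\bigotimes_mp^{(m)}$ and $f:\mathcal A^M\to\mathbb R$, write $f(p):=\mathbb E_pf$ and $f_p^{(m)}(b):=\mathbb E_{a\sim p}f(b,a^{(-m)})$. For a family $g=(g^{(m)})_m$ of functions on $\mathcal A$, write
$$\langle g,p'-p\rangle:=\sum_m\sum_bg^{(m)}(b)\big(p'^{(m)}(b)-p^{(m)}(b)\big).$$
Recall that $\mathrm{KL}(p'\|p)=\sum_m\mathrm{KL}(p'^{(m)}\|p^{(m)})$.

**Linearization error.** We define
$$\operatorname{Rem}_f(p',p):=f(p')-f(p)-\langle f_p,p'-p\rangle.$$
For $f=Q_\pi(s,\cdot)$ and $p=\pi(\cdot|s)$, we have $f(p)=V_\pi(s)$ and $f_p=g_\pi(s,\cdot)$.

**Iterates.** We abbreviate $V_{\pi_t},Q_{\pi_t},g_{\pi_t}$ as $V_t,Q_t,g_t$, and $\nu_{\pi^*}$ as $\nu^*$. We set $\varepsilon_W:=\sqrt MH\sigma_W^{T'}$.

## B Proof of Theorem 1

We may assume $\varepsilon_W\le1$, since otherwise $\mathcal E>1$ and the bound is trivial. Let
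$$\Delta_t:=\widehat g_t-g_t,\qquad\delta_t:=\alpha\sum_m\max_{s,b}\Delta_t^{(m)}(s,b)^2.$$
Lemma F.2 and $\alpha H=\frac12$ give
$$H\,\mathbb E\delta_t+2M\varepsilon_W\le\mathcal E.\tag{6}$$

We first show that the values nearly increase. Fix a state and omit it from the notation. Let $D_t:=\mathrm{KL}(\pi_{t+1}\|\pi_t)$ and $\Lambda_t:=\alpha^{-1}\mathrm{KL}(\pi_t\|\pi_{t+1})\ge0$. Taking logarithms in the actor update shows that, for every product distribution $p$,
$$\langle\widehat g_t,p-\pi_t\rangle=\alpha^{-1}\big[\mathrm{KL}(p\|\pi_t)-\mathrm{KL}(p\|\pi_{t+1})\big]+\Lambda_t.\tag{7}$$
Since $Q_\pi\in[0,H]$, we have $\zeta^{\rm int}\le H^2/4$, and so $\sqrt{2\zeta^{\rm int}}\le\frac1{2\alpha}$. Therefore,
$$Q_t(\pi_{t+1})-V_t\overset{(i)}\ge\langle g_t,\pi_{t+1}-\pi_t\rangle-\frac{D_t}{2\alpha}\overset{(ii)}\ge\langle\widehat g_t,\pi_{t+1}-\pi_t\rangle-\frac{D_t}\alpha-\delta_t\overset{(iii)}=\Lambda_t-\delta_t.$$
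Here (i) uses item 2 of Lemma F.1. Step (ii) applies Pinsker's inequality to each agent, followed by $x\sqrt{2y}\le\alpha x^2+y/(2\alpha)$. Step (iii) is (7) with $p=\pi_{t+1}$.

Let $P$ be the state transition matrix of $\pi_{t+1}$. As functions of the state, $V_{t+1}-V_t=\sum_{k\ge0}(\gamma P)^k\,(Q_t(\pi_{t+1})-V_t)$. Since $\Lambda_t\ge0$, we obtain
$$V_{t+1}(s)-V_t(s)\ge\Lambda_t(s)-H\delta_t\quad\text{for all }s,\qquad J(\pi_{t+1})\ge J(\pi_t)-\delta_t.\tag{8}$$

Next, we compare with $\pi^*$. Let $\tau:=\sqrt{2\zeta}$. Set $(c_1,c_2):=(\tau,0)$ if $|\mathcal A|\le8M$, and $(c_1,c_2):=(0,\tau\Gamma)$ otherwise. In both cases $q=(1+\alpha c_1)^{-1}$. Let $K_t:=\mathbb E_{\nu^*}\mathrm{KL}(\pi^*\|\pi_t)$. Then
$$\begin{aligned}J^*-J(\pi_t)&\overset{(i)}\le\mathbb E_{\nu^*}\langle g_t,\pi^*-\pi_t\rangle+c_1K_t+c_2\\&\overset{(ii)}\le\frac{K_t-K_{t+1}}\alpha+\mathbb E_{\nu^*}[V_{t+1}-V_t]+H\delta_t-\mathbb E_{\nu^*}\langle\Delta_t,\pi^*-\pi_t\rangle+c_1K_t+c_2,\end{aligned}$$
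where (i) uses (2) and item 2 or 3 of Lemma F.1, and (ii) uses (7) and (8). By Lemma F.2, the conditional expectation of the term containing $\Delta_t$, given $\pi_t$, has absolute value at most $2M\varepsilon_W$.

Define $\Phi_t:=\mathbb E\big[K_t+\alpha\,\mathbb E_{\nu^*}(V_{\pi^*}-V_t)\big]$. Then $\Phi_t\ge\mathbb EK_t\ge0$ and $\Phi_0\le K+\frac12$. Taking expectations above and using (6) yields
$$\alpha\big(J^*-\mathbb EJ(\pi_t)-c_2-\mathcal E\big)\le q^{-1}\Phi_t-\Phi_{t+1}.$$
Multiply by $q^{t+1}$ and sum over $t<T$. The right-hand side telescopes to at most $\Phi_0$. Moreover,
$$\sum_{t=0}^{T-1}q^{t+1}\ge\frac T{1+\alpha c_1T}.\tag{9}$$
This is immediate for $c_1=0$. Otherwise the sum equals $(1-q^T)/(\alpha c_1)$, and $q^T\le(1+\alpha c_1T)^{-1}$. Consequently,
$$J^*-\mathbb EJ(\pi_{\widetilde T})\le\Big(K+\frac12\Big)\Big(c_1+\frac1{\alpha T}\Big)+c_2+\mathcal E.$$
This proves the first bound, since $(K+\frac12)c_1+c_2\le\tau(\Gamma+\frac12)$.

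Finally, (6) and (8) give $\mathbb EJ(\pi_T)\ge\mathbb EJ(\pi_t)-T\mathcal E$ for every $t<T$. The iterates do not depend on $\zeta$, so we may apply the first bound with $\zeta=\zeta^{\rm int}$. This proves the bound for $\pi_T$. The complexities follow by making each of the three error terms at most $\epsilon/3$. ∎

## C Proofs of Theorems 2 and 3

Let $\tau:=\sqrt{2\zeta}$. For $z\in\mathcal A^M$ and $1\le k<M$, define
$$X_z(a):=\#\{m:a^{(m)}=z^{(m)}\},\qquad r_{z,k}(a):=\tau\,\varphi_k(X_z(a)),$$
with $\varphi_k$ from Lemma F.4. Consider the single-state problem in which every agent receives $r_{z,k}$. By Lemmas F.3 and F.4, it satisfies $\zeta^{\rm actor}=\zeta^{\rm int}\le\tau^2/2=\zeta$. Also $J(\pi)=r_{z,k}(\pi)$ and $J^*=\tau\varphi_k(M)$.

**Proof of Theorem 2.** If $\lambda\ge1$, the bound is negative and the zero reward suffices. Assume $\lambda<1$, and put $L:=\ln(M(n+1))$ and $\mu:=M/|\mathcal A|$. Then $M>2L\ge2\ln4$, so $M\ge3$ and $L\ge\ln6>\frac32$. Choose
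$$k:=\big\lceil\mu+\sqrt{2\mu L}+2L/3\big\rceil.$$
Since $4L/3\ge2$, we have
$$k+1\le(\sqrt\mu+\sqrt{2L})^2=M\lambda^2<M.$$
Since $k\ge\max\{1,\mu\}$, Lemma F.4 gives $0\le r_{z,k}\le\tau M\ln(M/k)\le\tau\Gamma\le1$.

Draw $z$ uniformly. For a fixed $a$, the variable $X_z(a)$ is binomial with mean $\mu$. Bernstein's inequality,
$$\mathbb P(X_z(a)\ge\mu+x)\le\exp\Big(-\frac{x^2}{2\mu+2x/3}\Big),$$
gives $\mathbb P(X_z(a)>k)\le e^{-L}$.

Run the algorithm with all rewards equal to zero. Let $a_1,\dots,a_n$ be its queries, padded if necessary, and let $a_{n+1}$ be a draw from its output. These actions are independent of $z$. With probability at least $1-(n+1)e^{-L}=1-1/M$, all of them satisfy $X_z(a_i)\le k$. On this event, the run on $r_{z,k}$ with the same randomness is identical, and $r_{z,k}(a_{n+1})=0$. Averaging over $z$ therefore gives
$$\mathbb E\big[J^*-J(\widehat\pi)\big]\ge\Big(1-\frac1M\Big)\tau\varphi_k(M)\overset{(i)}\ge\tau\big(\varphi_k(M)-\ln M\big)\overset{(ii)}\ge\tau\big(M\ln\lambda^{-2}-2\ln M\big),$$
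where (i) and (ii) use the upper and lower bounds of Lemma F.4, respectively. Some $z$ attains at least this average.

In case 1, $\lambda\to|\mathcal A|^{-1/2}$, which gives the asymptotic claim. In case 2, $L\to\infty$ and $L=M^{o(1)}$. If $|\mathcal A|\le M/L^2$, then $\lambda\le|\mathcal A|^{-1/2}(1+\sqrt{2/L})$, so $\ln\lambda^{-2}=\ln|\mathcal A|-o(1)$. Otherwise $\lambda=\mathcal O(L/\sqrt M)$, so $\ln\lambda^{-2}\ge(1-o(1))\ln(8M)$. ∎

**Proof of Theorem 3.** Let $\pi$ be a Nash equilibrium. Suppose agent $m$ switches to action $b$ at state $s$ only, producing $\pi'$. By (2), $J$ changes by $\nu_{\pi'}(s)\big(g_\pi^{(m)}(s,b)-V_\pi(s)\big)$. Since $\nu_{\pi'}(s)\ge(1-\gamma)\xi_{\min}>0$, we must have $g^{(m)}_\pi(s,b)\le V_\pi(s)$. Hence $\langle g_\pi,\pi^*-\pi\rangle\le0$ at every state. The upper bound follows from (2) and item 3 of Lemma F.1.

For the converse, take $|\mathcal A|=2$ and the reward $r_{z,1}$, which lies in $[0,\tau M\ln M]\subseteq[0,1]$. The joint action with $X_z=0$ is a Nash equilibrium because $\varphi_1(0)=\varphi_1(1)=0$. Its gap is $\tau\varphi_1(M)\ge\tau M\ln(M/2)$. ∎

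## D Proof of Theorem 4

The algorithm makes polynomially many critic calls. Let $\eta':=\eta/(8MH^2)$. By Lemma F.2, Markov's inequality and a union bound, polynomial $N$ and $T'$ make all entries of all critic outputs $\eta'$-accurate with probability at least $1-\eta$. We work on this event. All value estimates are then $\eta$-accurate.

Consider one inner loop, with $\pi$ and $s$ fixed. We use $v$, $w$ and $\tau_1$ from Lemma F.5. Let $p^\star$ maximize $v$ over product distributions. We claim that some $t<T_0$ satisfies
$$v(p^\star)-v(p_t)\le H^2\tau_1K+\eta.\tag{10}$$
Suppose not, and let $k_t:=\mathrm{KL}(p^\star\|p_t)$, so that $k_0\le K$. Whenever $k_t\le K$, Lemma F.5 gives $\langle g_{\pi[s\to p_t]}(s,\cdot),p^\star-p_t\rangle>\eta/H^2$. It follows that
$$\begin{aligned}k_{t+1}-k_t&=\sum_m\Big[\ln\mathbb E_{p_t^{(m)}}e^{\beta\widehat g_t^{(m)}(s,\cdot)}-\beta\,\mathbb E_{p^{\star(m)}}\widehat g_t^{(m)}(s,\cdot)\Big]\\&\overset{(i)}\le-\beta\langle\widehat g_t(s,\cdot),p^\star-p_t\rangle+\frac{M\beta^2H^2}2\\&\overset{(ii)}\le-\beta\Big(\frac\eta{H^2}-2M\eta'-\frac{M\beta H^2}2\Big)=-\frac{\eta^2}{4MH^6},\end{aligned}$$
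where (i) is Hoeffding's lemma for variables with range at most $2H$, and (ii) uses the accuracy of the critic. By induction, $k_{T_0}<0$. This contradiction proves (10).

An accepted change increases $V_\pi(s)$ by at least $\eta$. It decreases no other value, because the two policies agree until $s$ is visited. Since $0\le\sum_sV_\pi(s)\le|\mathcal S|H$, at most $|\mathcal S|H/\eta$ changes are accepted. The algorithm therefore ends with a sweep that changes nothing.

In that sweep, $v(p_t)<V_\pi(s)+5\eta$ for all $s$ and $t<T_0$. By (10), $v(p^\star)-V_\pi(s)\le H^2\tau_1K+6\eta$. Identify a joint action $a$ with its point mass. Then (14) and $0<w\le1$ give
$$A_\pi(s,a)=w(a)\big(v(a)-V_\pi(s)\big)\le H^2\tau_1K+6\eta.$$
By (2), the same bound holds for $J^*-J(\pi)$. The failure event adds at most $\eta$ to the expected gap. Substituting $\tau_1$ and $\eta=\epsilon/7$ completes the proof. ∎

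## E Proof of Proposition 5

Fix $t$. Under $s\sim\nu_{\pi_t}$ and $a\sim\pi_t(\cdot|s)$, let $U:=A_{\pi_t}-\psi_{\omega_t}^\top h_t$ and $U_m:=\mathbb E[U\,|\,s,a^{(m)}]$. The local scores are independent and centered given $s$, so
$$U_m=g_t^{(m)}-V_t-(\psi_{\omega_t}^{(m)})^\top h_t^{(m)}.$$
Given $s$, the $U_m$ are centered and independent, and $\mathbb E[UU_m]=\mathbb EU_m^2$. Bessel's inequality gives $\sum_m\mathbb EU_m^2\le\mathbb EU^2\le\zeta^{\rm actor}$.

Let $\mathbb E_\circ$ denote expectation under $\nu_{\pi_\circ}$ and $\pi_\circ$. Two applications of Cauchy–Schwarz give
$$\sum_m\mathbb E_\circ U_m\le\Big(\zeta^{\rm actor}\sum_mC_m^2\Big)^{1/2}=:c_3.$$
Let $K_t:=\mathbb E_\circ\ln(\pi_\circ/\pi_t)$ and $\tau:=\sqrt{2\zeta^{\rm int}}$. Then
$$J(\pi_\circ)-J(\pi_t)\overset{(i)}\le\mathbb E_\circ[\psi_{\omega_t}^\top h_t]+c_3+\tau K_t\overset{(ii)}\le\frac{(1+\alpha\tau)K_t-K_{t+1}}\alpha+c_3+\frac{\alpha L_\psi B^2}2,$$
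where (i) uses (2) and item 2 of Lemma F.1, and (ii) uses the $L_\psi$-smoothness of $\ln\pi_\omega$. Averaging with weights $(1+\alpha\tau)^{-(t+1)}$ and applying (9) with $c_1=\tau$ proves the claim. ∎

## F Supporting Lemmas

For product distributions $p_0,p_1$ and $u\in[0,1]$, define
$$p_u:=\bigotimes_m\big((1-u)p_0^{(m)}+up_1^{(m)}\big),\qquad I(u):=\sum_m\sum_b\frac{\big(p_1^{(m)}(b)-p_0^{(m)}(b)\big)^2}{p_u^{(m)}(b)},$$
with $0/0:=0$. Suppose $p_0$ has full support. Then $u\mapsto\mathrm{KL}(p_u\|p_0)$ and its derivative vanish at $0$, and its second derivative is $I(u)$. Hence
$$\int_0^1(1-u)I(u)\,du=\mathrm{KL}(p_1\|p_0).\tag{11}$$

**Lemma F.1.** *Let $f:\mathcal A^M\to\mathbb R$ and $\tau_f:=\sup_p\sqrt{2\operatorname{Res}(f;p)}$. The following bounds hold.*

1. *$\big|\frac{d^2}{du^2}f(p_u)\big|\le\sqrt{2\operatorname{Res}(f;p_u)}\;I(u)$ for $u\in(0,1)$.*
2. *$|\operatorname{Rem}_f(p_1,p_0)|\le\tau_f\,\mathrm{KL}(p_1\|p_0)$ if $p_0$ has full support.*
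3. *$|\operatorname{Rem}_f(p_1,p_0)|\le\tau_f\,M\ln(8M)$ for all $p_0,p_1$.*

*Proof.* Let $F(u):=f(p_u)$ and fix $u\in(0,1)$. Under $a\sim p_u$, the variables
$$y_m:=\frac{p_1^{(m)}(a^{(m)})-p_0^{(m)}(a^{(m)})}{p_u^{(m)}(a^{(m)})}$$
are independent and centered. Their variances $I_m$ sum to $I(u)$. Since $F(u+x)=\mathbb E\big[f\prod_m(1+xy_m)\big]$, we have
$$F''(u)=\mathbb E[fZ],\qquad Z:=\sum_{m\ne m'}y_my_{m'}.$$
By independence, $Z$ is orthogonal to every additive function, and $\mathbb EZ^2=2\sum_{m\ne m'}I_mI_{m'}\le2I(u)^2$. Subtracting the best additive fit from $f$ and applying Cauchy–Schwarz proves item 1.

Since $F'(0)=\langle f_{p_0},p_1-p_0\rangle$, Taylor's formula gives $\operatorname{Rem}_f(p_1,p_0)=\int_0^1(1-u)F''(u)\,du$. Item 2 follows from item 1 and (11).

For item 3, we bound $F''$ in two ways. First, $\frac{(x-y)^2}{(1-u)x+uy}\le\frac x{1-u}+\frac yu$ for $x,y\ge0$. Hence $I(u)\le\frac M{u(1-u)}$, and item 1 gives $(1-u)|F''(u)|\le\tau_fM/u$.

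Second, $F''(u)$ is a sum, over ordered pairs $m\ne m'$, of averages of mixed differences
$$\partial:=f(b,b')-f(b,c')-f(c,b')+f(c,c').$$
Here we display the actions of $m$ and $m'$ and fix all others. If $b=c$ or $b'=c'$, then $\partial=0$. Otherwise, the uniform distribution on these four joint actions is a product distribution with residual $\partial^2/16$. Thus $|\partial|\le2\sqrt2\,\tau_f$ and $|F''(u)|\le2\sqrt2\,\tau_fM^2$.

Splitting the integral at $u=(2\sqrt2M)^{-1}$ gives
$$|\operatorname{Rem}_f(p_1,p_0)|\le\tau_fM\big(1+\ln(2\sqrt2M)\big)\le\tau_fM\ln(8M).\qquad∎$$

Next, we bound the error of the critic.

**Lemma F.2.** *Let Assumptions 1–3 hold. For a fixed product policy $\pi$, the error $\Delta:=\widehat g-g_\pi$ of (5) satisfies $|\mathbb E\Delta^{(m)}(s,b)|\le\varepsilon_W$ and*
$$\mathbb E\sum_m\max_{s,b}\Delta^{(m)}(s,b)^2\le\frac{4M|\mathcal A|^2\,\Xi\,(1+\bar\sigma^2)H^2}N+2M\varepsilon_W^2.$$

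*Proof.* Consider an episode assigned to $m$, and condition on its first state being $s$ and the first action of $m$ being $b$. Step $i\ge0$ is reached with probability $\gamma^i$, and the noises are centered. Hence the noisy sum of agent $m'$ has a mean $x_{m'}\in[0,H]$, and $\frac1M\sum_{m'}x_{m'}=g_\pi^{(m)}(s,b)$. Since $\mathbb E\widehat g^{(m)}(s,b)=(W^{T'}x)_m$, the bias is at most
$$\big\|W^{T'}-\tfrac1M\mathbf 1\mathbf 1^\top\big\|\,\|x\|\le\sigma_W^{T'}\sqrt MH=\varepsilon_W.$$

The episode length $\ell$ is geometric and independent of the first state and action, with $\mathbb E\ell^2\le2H^2$. Each noisy sum therefore has conditional second moment at most $\mathbb E[\ell^2+\bar\sigma^2\ell]\le2(1+\bar\sigma^2)H^2$. By Jensen's inequality, so does the convex combination $\overline G_j^{(m)}$. Independence of the episodes gives
$$\operatorname{Var}\widehat g^{(m)}(s,b)\le\frac{2|\mathcal A|(1+\bar\sigma^2)H^2}{N\xi(s)}.$$
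The claim follows from $\max_{s,b}(\Delta^{(m)})^2\le2\sum_{s,b}(\widehat g^{(m)}-\mathbb E\widehat g^{(m)})^2+2\varepsilon_W^2$. ∎

The next two lemmas construct the hard rewards. For $0\le j\le M-2$, let
$$d_j:=\frac1{j+2}+\frac1{M-j}=\frac{M+2}{(j+2)(M-j)}.$$
This is a discrete analogue of the second derivative of $x\ln x+(M-x)\ln(M-x)$.

**Lemma F.3.** *Suppose $\varphi:\{0,\dots,M\}\to\mathbb R$ satisfies $|\varphi(j+2)-2\varphi(j+1)+\varphi(j)|\le d_j$ for all $j$. Then $\operatorname{Res}(\varphi\circ X_z;p)\le\frac12$ for every $z$ and every product distribution $p$.*

*Proof.* Let $x_m:=\mathbb 1\{a^{(m)}=z^{(m)}\}$, $\theta_m:=\mathbb Ex_m$ and $\bar\theta_m:=1-\theta_m$. Write $X:=\sum_mx_m$ and $X':=M-X$. By continuity, we may assume $0<\theta_m<1$. Expand
$$\varphi(X)=\sum_{S\subseteq\{1,\dots,M\}}\widehat\varphi_S\prod_{m\in S}\frac{x_m-\theta_m}{\sqrt{\theta_m\bar\theta_m}}$$
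in the orthonormal product basis. The terms with $|S|\le1$ are additive. For a pair $m\ne m'$, let $Y:=X-x_m-x_{m'}$. Then
$$2\operatorname{Res}(\varphi\circ X_z;p)\le\sum_{m\ne m'}\sum_{S\ni m,m'}\widehat\varphi_S^2\overset{(i)}\le\sum_{m\ne m'}\theta_m\bar\theta_m\theta_{m'}\bar\theta_{m'}\,\mathbb E\,d_Y^2,\tag{12}$$
where (i) applies Parseval's identity to the mixed difference of $\varphi(X)$ in $x_m$ and $x_{m'}$. This difference equals $\varphi(Y+2)-2\varphi(Y+1)+\varphi(Y)$.

For all $\theta,y\in[0,1]$, we have
$$(1-y)^2\theta+y^2(1-\theta)-\theta(1-\theta)=(\theta-y)^2\ge0.$$
Taking $y=\frac{j+2}{M+2}$ and writing $\kappa_j:=\frac{M-j}{j+2}$ gives
$$\theta_m\bar\theta_m\,d_j\le\frac{\kappa_j\theta_m+\kappa_j^{-1}\bar\theta_m}{M+2}.$$
We apply this to both $m$ and $m'$ in (12), with $j=Y$. Since $Y$, $x_m$ and $x_{m'}$ are independent, we may then replace $\theta_m,\theta_{m'}$ by $x_m,x_{m'}$ inside the expectation. Counting ordered pairs according to the values of $(x_m,x_{m'})$ yields
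$$2(M+2)^2\operatorname{Res}(\varphi\circ X_z;p)\le\mathbb E\big[X(X-1)\kappa_{X-2}^2+2XX'+X'(X'-1)\kappa_X^{-2}\big],\tag{13}$$
where terms with a zero count are omitted.

If $X=0$ or $X'=0$, the bracket equals $4(M-1)/M\le(M+2)^2$. Otherwise it equals
$$\Big(1-\frac1X\Big)(X'+2)^2+2XX'+\Big(1-\frac1{X'}\Big)(X+2)^2=(M+2)^2+4-\frac{(X'+2)^2}X-\frac{(X+2)^2}{X'}.$$
By Cauchy–Schwarz, the two fractions sum to at least $(M+4)^2/M\ge4$. Thus the bracket in (13) never exceeds $(M+2)^2$, which proves the lemma. ∎

**Lemma F.4.** *For $1\le k<M$, define $\varphi_k(x):=\sum_{j=k-1}^{x-2}(x-1-j)\,d_j$ on $\{0,\dots,M\}$. This function is nondecreasing, vanishes for $x\le k$, and satisfies the hypothesis of Lemma F.3. Moreover,*
$$M\ln\frac M{k+1}-\ln M\le\varphi_k(M)\le M\ln\frac Mk,\qquad\varphi_1(M)\ge M\ln\frac M2.$$

*Proof.* The sum is empty for $x\le k$, and its second difference at $j$ is $d_j\mathbb 1\{j\ge k-1\}$. This proves the first three claims. Since $(M-1-j)d_j=\frac{M+1}{j+2}-\frac1{M-j}$, we have
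$$\varphi_k(M)=(M+1)S_1-S_2,\qquad S_1:=\sum_{i=k+1}^M\frac1i,\qquad S_2:=\sum_{i=2}^{M-k+1}\frac1i.$$
Comparison with integrals gives $\ln\frac M{k+1}\le S_1\le\ln\frac Mk$ and $S_2\le\ln M$. Termwise comparison gives $S_1\le S_2$, with equality for $k=1$. The stated bounds follow. ∎

Finally, we prove a version of Lemma F.1 that uses only the on-policy error.

**Lemma F.5.** *Suppose $\xi_{\min}>0$, and fix a product policy $\pi$ and a state $s$. Let $v(p):=V_{\pi[s\to p]}(s)$ and $\tau_1:=\sqrt{2H\zeta^{\rm actor}/\xi_{\min}}$. There are functions $\rho:\mathcal A^M\to\mathbb R$ and $w:\mathcal A^M\to[1/H,1]$ such that, for every product distribution $p$,*
$$v(p)=\frac{\rho(p)}{w(p)},\qquad A_{\pi[s\to p]}(s,a)=\rho(a)-w(a)v(p).\tag{14}$$
*Moreover, for product distributions $p_0,p_1$ with $p_0$ of full support,*
$$v(p_1)-v(p_0)\le H^2\max\big\{0,\langle g_{\pi[s\to p_0]}(s,\cdot),p_1-p_0\rangle\big\}+H^2\tau_1\,\mathrm{KL}(p_1\|p_0).$$

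*Proof.* Start from $(s,a)$ and follow $\pi$ until the first return to $s$, at time $t_s\in\{1,2,\dots,\infty\}$. Let $\rho(a)$ be the expected discounted reward collected before time $t_s$, and let $w(a):=1-\mathbb E\gamma^{t_s}\in[1-\gamma,1]$. Neither function depends on $\pi(\cdot|s)$. The Markov property gives
$$Q_{\pi[s\to p]}(s,a)=\rho(a)+(1-w(a))\,v(p),$$
which implies (14).

Write $\rho_u,w_u,v_u$ for the values at $p_u$, with primes denoting derivatives in $u$. Define $G(u):=w_u^2v_u'=w_u\rho_u'-\rho_uw_u'$. Then
$$G(0)=w_0\,\langle g_{\pi[s\to p_0]}(s,\cdot),p_1-p_0\rangle,\qquad G'(u)=w_u\,(\rho_u''-v_uw_u'').$$
Fix $u\in(0,1)$ and let $f:=\rho-v_uw$. By (14), $f$ is the advantage function of $\pi[s\to p_u]$ at $s$. Every visitation measure gives $s$ mass at least $\xi_{\min}/H$, so (4) yields $\operatorname{Res}(f;p_u)\le H\zeta^{\rm actor}/\xi_{\min}$.

Item 1 of Lemma F.1, applied to this fixed $f$, gives $|\rho_u''-v_uw_u''|\le\tau_1I(u)$. Therefore $G'(u)\le\tau_1I(u)$, and
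$$v(p_1)-v(p_0)=\int_0^1\frac{G(x)}{w_x^2}\,dx\le H^2\max\{0,G(0)\}+H^2\tau_1\int_0^1\!\!\int_0^xI(u)\,du\,dx.$$
By (11), the double integral equals $\mathrm{KL}(p_1\|p_0)$. Since $0<w_0\le1$, the lemma follows. ∎
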